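# The Minimax Error of Theory Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much error a learner must incur when $k$ bits of its background knowledge are missing. Parson, Khan and Muggleton bounded the expected error after $m$ examples by $(1.51+2\ln m+k\ln 2)/m$, and standard on-line methods reduce this to about $k/(4m)$. We give an algorithm that does better for large $k$, without knowing $k$, together with a lower bound for all algorithms. The two bounds agree to within $O(k^{1/3}\ln^{3/2}k)/m$ for every $m\ge k/2$. For $m\ge k^2$ both equal $\big(k/4-\sqrt{k\ln k/8}+o(\sqrt k)\big)/m$. The upper bound follows from a second-order form of Occam's razor that holds for every prior and every target.

## 1 Introduction

Parson, Khan and Muggleton [12] studied *theory recovery*, in which an Inductive Logic Programming learner repairs incomplete background knowledge from examples. They extended the Bayesian analysis of [11] by treating the missing predicates as a distortion of the learner's prior. Their main theorem bounds the expected error in terms of the sample size $m$ and the information content $k$ of those predicates.

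General results in learning theory give stronger bounds. Occam's razor [2] removes the dependence on $\ln m$. For a target of prior weight $2^{-d}$, randomised weighted voting makes at most $d/2$ mistakes in expectation [3, 14]. Stopping it at a random time [7] gives expected error at most $d/(2(m+1))$. Haussler, Kearns and Schapire [5] developed Bayesian bounds of this kind, including bounds for incorrect priors. The one-inclusion graph method [6] gives the same value for a class of $2^d$ concepts. This is the best earlier bound in terms of $d$ and $m$ that we know.

The quantity $d/2$ is exactly optimal for on-line learning (see [4]) and for leave-one-out prediction, since $d$ points with independent random labels force that many mistakes. We show that it is not optimal for independent examples. When $m$ is large it can be reduced by about $\frac12\sqrt{d\ln d}$, and by no more. The reason is that informative examples arrive at random times. A teacher who releases nearly all $d$ bits on average will sometimes release them all early, and the learner can detect when this has happened.

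Our algorithm combines the voting and averaging methods above with conservative updating and validation, as in Littlestone [10]. Data-dependent averaging has also been studied recently in [1], where the gain depends on the variation among the errors of the on-line hypotheses. The contribution here is a gain in the worst case, with a matching lower bound.

Section 2 gives the model and the upper bounds, Section 3 gives a domain in which they are attained, and Section 4 concludes. Appendix A contains the probability estimates, Appendix B describes the algorithm, and Appendix C analyses it.

## 2 A Sharp Error Bound for Theory Recovery

Subsection 2.1 reviews the model and the known bounds, and Subsection 2.2 states the new ones. Throughout, $C$ and the constants in $O(\cdot)$ are absolute, and $x_+=\max(x,0)$.

### 2.1 Known Bounds

**The Model.** Let $X$ be countable, and let $\mathcal H\subseteq 2^X$ be a countable class containing all finite subsets of $X$. The teacher lists $\mathcal H$ as $H_1,H_2,\ldots$ and the learner lists it as $H'_1,H'_2,\ldots$. Their priors are $D_{\mathcal T}(H_i)=a/i^2$ and $D_{\mathcal L}(H'_j)=a/j^2$, where $a=6/\pi^2$.

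In [12, Lemma 1], missing predicates of at most $k$ bits enter the analysis through the inequality $D_{\mathcal T}\le 2^kD_{\mathcal L}$. Equivalently,

$$H_i=H'_j\quad\Longrightarrow\quad j\le 2^{k/2}\,i. \tag{1}$$

We take (1) as the definition of missing at most $k$ bits.

The target $T$ is drawn from $D_{\mathcal T}$. The learner receives $m$ independent instances from a distribution $D_X$, labelled by membership in $T$, and returns a hypothesis $H$. Its error is $Error(H,T)=D_X(H\triangle T)$. We write $EE(m)$ for the expectation of this error over the target, the examples and any random choices of the learner.

**Expected Error.** The algorithm of [12] returns the first consistent hypothesis in an initial segment of the learner's list. If there is none, it returns the set of positive examples. The proof there uses a segment of length $2^kam$.

**Theorem 1 ([12, Theorem 2]).** *Under (1), this algorithm has $EE(m)\le(1.51+2\ln m+k\ln2)/m$.*

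If the whole list is searched, the union bound of [2] gives expected error at most $(1+\ln j)/m$ for the target $H'_j$. Hence $EE(m)\le(\frac k2\ln2+O(1))/m$. The voting bound $d/(2(m+1))$, with a prior suited to $k$, improves this to

$$EE(m)\le\frac{k/4+O(1)}{m}. \tag{2}$$

### 2.2 Second-Order Bounds

**The Rate.** Let $\Phi$ be the standard normal distribution function, and define

$$\delta(s)=\inf_{z\ge0}\big(sz+\Phi(-z)\big),\qquad s(d,m)=\sqrt{\Big(\frac1d-\frac1m\Big)_+},$$

$$F(d,m)=\frac d2\Big(1-\delta\big(s(d,m)\big)\Big),\qquad r(d)=d^{1/3}\ln^{3/2}d .$$

For small $s>0$ the infimum is attained at $z=\sqrt{\ln(1/(2\pi s^2))}$, and the usual normal tail estimate gives

$$\delta(s)=s\big(z+1/z+O(z^{-3})\big). \tag{3}$$

Whenever a number $d\ge2$ has been fixed, we write $Z=2\sqrt{\ln d}$.

**Lemma 1.** *Let $d\ge2$.*

*(a) For every $s\ge0$ we have $\delta(s)\le Zs+d^{-2}$, and some $z\in[0,Z]$ satisfies $sz+\Phi(-z)\le\delta(s)+d^{-2}$.*

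*(b) If $d'\ge d$ and $0\le 1/t-1/m\le d^{-4/3}$, then*
$$\delta(s(d,m))\le\delta(s(d',t))+Z\big((d'-d)d^{-4/3}+2d^{-2/3}\big).$$

*Proof.* We have $\Phi(-Z)\le d^{-2}$. Taking $z=Z$ gives the first part of (a). Replacing any $z>Z$ by $Z$ increases $sz+\Phi(-z)$ by at most $d^{-2}$, which gives the second.

For (b), put $s=s(d,m)$ and $s'=s(d',t)\le s$. Then $s^2-s'^2\le(d'-d)d^{-2}+d^{-4/3}$. If $s\ge d^{-2/3}$, dividing by $s+s'$ gives
$$s-s'\le(d'-d)d^{-4/3}+d^{-2/3}.$$
The same inequality is immediate if $s<d^{-2/3}$. Finally, the $z$ supplied by (a) for $s'$ shows that $\delta(s)\le\delta(s')+Z(s-s')+d^{-2}$. ∎

**Expected Error.** Appendix B defines a randomised algorithm $L_w$ for each probability distribution $w$ on $\mathcal H$. It uses only $w$ and the examples.

**Theorem 2.** *For every $D_X$, every $m\ge1$, every real $d\ge2$ and every target $T$ with $w(T)\ge2^{-d}$, the output $H$ of $L_w$ satisfies*
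$$\mathbb E\,Error(H,T)\le\frac{F(d,m)+C\,r(d)}{m}.$$

*Proof.* See Appendix C. ∎

The output need not belong to $\mathcal H$. The model of [12] requires a member of $\mathcal H$, but it also gives $D_X$ to the learner. To meet the requirement, intersect the output with a finite set of probability at least $1-1/m$. This adds at most $1/m$ to the error, so Theorems 2 and 3 remain valid.

**Theorem 3.** *There is one algorithm, depending on the learner's list but not on $k$, such that for all $D_X$, all $m\ge1$, all $k\ge4$ and all teachers satisfying (1),*
$$EE(m)\le\frac{F(k/2,m)+C\,r(k)}{m}.$$

*Proof.* Use $L_w$ with
$$w(H'_j)=\frac{2^{-l}}{(l+1)(l+2)},\qquad l=\lfloor\log_2j\rfloor.$$
These weights sum to one. Put $d=k/2$. By (1), $w(H_i)\ge2^{-d_i}$, where
$$d_i=d+\log_2i+2\log_2(d+\log_2i+2)=d+O(\ln d+\ln i).$$
Lemma 1(b) with $t=m$ gives
$$F(d_i,m)\le F(d,m)+\tfrac12(d_i-d)(1+Zd^{-1/3})+Zd^{1/3}.$$
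Both $Zd^{-1/3}$ and the derivative of $r$ are bounded on $[2,\infty)$. By Theorem 2, the expected error for the target $H_i$ is therefore at most $\big(F(d,m)+O(r(d)+\ln i)\big)/m$. Average over $i$, using $\sum_i i^{-2}\ln i<\infty$. ∎

For $m\ge k$ we have $1/k\le s(k/2,m)^2\le2/k$. By (3), the bound of Theorem 3 then equals

$$\frac1m\left(\frac k4-\sqrt{\frac k8\Big(1-\frac k{2m}\Big)\ln k}+O\Big(\sqrt{\frac{k}{\ln k}}\Big)\right). \tag{4}$$

For all sufficiently large $k$ this is smaller than (2), uniformly in $m\ge k$.

## 3 A Worst-Case Domain

We now show that Theorem 3 can be improved only in its remainder term.

### 3.1 The Parity Domain

Let $d=k/2$ and $D=\lfloor d\rfloor$. Let $X$ be a countably infinite set containing $\{0,1\}^D$, and let $\mathcal H$ consist of the finite subsets of $X$. The learner's list begins with the $2^D$ parity concepts
$$\{x\in\{0,1\}^D: x\cdot y\text{ is odd}\},\qquad y\in\{0,1\}^D.$$
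The teacher permutes these concepts and leaves the rest of the list unchanged. Every such teacher satisfies (1).

With probability $p$, an instance is drawn uniformly from $\{0,1\}^D$. Otherwise it is the zero vector.

### 3.2 A Lower Bound for the Domain

**Theorem 4.** *For every $k\ge4$ and $m\ge k/2$ there is a value of $p$ with the following property. For every randomised learner, even one given $k$ and $D_X$, some teacher in the parity domain forces*
$$EE(m)\ge\frac{F(k/2,m)-C\,r(k)}{m}.$$

*Proof.* By increasing $C$ we may assume that $d$ is large. Choose the teacher's permutation uniformly. With probability at least $1-2^{-D}$ the target is a parity concept, and it is then uniform among them.

Put $n=D-\lceil\log_2D\rceil$, and let $S$ be the time of the $n$th draw from the uniform component of $D_X$. If $S>m$, the linear span of the observed instances modulo 2 covers at most a fraction $1/D$ of the cube. Given the sample, the label of each vector outside that span is a fair coin. Averaged over teachers, therefore,

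$$EE(m)\ge(1-2^{-D})(1-1/D)\,\frac p2\,\Pr(S>m). \tag{5}$$

Let $s=s(d,m)$ and $s'=s+d^{-2/3}$. If $s\ge d^{-2/3}$, take $z$ from Lemma 1(a) for $s$. Otherwise take $z=Z$. Set $p=n(1-zs')/m$, which lies in $(0,1)$.

The variable $S$ is a sum of $n$ independent geometric variables. Its mean is $\mu=m/(1-zs')$, and its variance $\sigma^2$ satisfies
$$\frac{\sigma^2}{\mu^2}=\frac1n-\frac1\mu=s^2+\Big(\frac1n-\frac1d\Big)+\frac{zs'}m .$$
The last two terms are non-negative and $o(s'd^{-2/3})$, whereas $s'^2-s^2\ge s'd^{-2/3}$. Hence $s\le\sigma/\mu\le s'$, and $m=\mu-zs'\mu\le\mu-z\sigma$.

We apply Lemma 2 of Appendix A with $B=\mu/n$. If $s\ge d^{-2/3}$, then $B/\sigma\le1/(ns)=O(d^{-1/3})$, and $\Phi(-z)=O(Zs)$ by Lemma 1(a). Lemma 2(c) gives $\Pr(S\le m)\le\Phi(-z)+O(Z^4/d)$. If $s<d^{-2/3}$, Lemma 2(b) gives $\Pr(S\le m)\le d^{-2}$. In both cases
$$zs'+\Pr(S\le m)\le\delta(s)+O(Zd^{-2/3}).$$
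Since $n=d-O(\ln d)$, the right side of (5) is at least $\big(F(d,m)-O(Zd^{1/3})\big)/m$. Some teacher attains at least this average. ∎

### 3.3 The First Consistent Hypothesis

A standard example shows that returning the first consistent hypothesis cannot achieve Theorem 3. Put $n=2^{D-1}$. Let $D_X$ be supported on $\{0,1\}^n$, with independent coordinates of mean $\epsilon$, where $(1-\epsilon)^m=D/n$. The learner lists the $n$ sets $\{x:x_j=1\}$, followed by $n$ distinct finite sets of probability zero. The teacher exchanges these two blocks, so (1) holds.

With probability at least $(1-1/n)(1-e^{-D})$, the target has probability zero and some set in the learner's first block is consistent. The error is then $\epsilon$. As $k$ and $m/k$ grow, $\epsilon\sim(k\ln2)/(2m)$, which exceeds $k/(4m)$.

## 4 Conclusions

Theorems 3 and 4 determine the minimax expected error of theory recovery, over randomised learners, as
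$$\frac{F(k/2,m)+O(k^{1/3}\ln^{3/2}k)}{m}\qquad(m\ge k/2).$$
For $m\ge k$ this identifies both main terms of (4), as well as all the further logarithmic corrections in the expansion (3). Knowing $k$ does not help at this precision.

The same arguments apply to finite classes. Theorem 2 with uniform $w$, together with the parity domain, shows that the worst-case minimax error for classes of $N$ concepts is $\big(F(d,m)+O(r(d))\big)/m$. Here $2\le d=\log_2N\le m$, and the learner may return any set.

We have not optimised $C$, so the gain over (2) is established only for large $k$. The results concern sample size and make no claim about running time. The true order of the remainder is open.

## A Sums of Geometric Variables

Geometric variables take values in $\{1,2,\ldots\}$. The first lemma collects standard estimates. Part (c) is a form of Cramér's moderate deviation theorem [13], which we prove to make its uniformity clear.

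**Lemma 2.** *Let $S$ be a finite sum of independent geometric variables, each of mean at most $B$. Let $S$ have mean $\mu$ and variance $\sigma^2$.*

*(a) Let $y>0$ and $0<x\le1$. If $\mu\le y$, then $\Pr(S\ge(1+x)y)\le e^{-x^2y/(4B)}$. If $\mu\ge y$, the same bound holds for $\Pr(S\le(1-x)y)$.*

*(b) If $\sigma>0$ and $z\ge0$, then $\Pr(S\le\mu-z\sigma)\le e^{-z^2/2}$.*

*(c) If in addition $(1+z)^3B/\sigma$ is below a suitable absolute constant, then*
$$\Pr(S\le\mu-z\sigma)=\Phi(-z)\big(1+O((1+z)^3B/\sigma)\big).$$

*Proof.* Janson [9, Theorems 2.1 and 3.1] bounds $\Pr(S\ge v)$ for $v\ge\mu$, and $\Pr(S\le v)$ for $0<v\le\mu$, by
$$\exp\big(-(v-\mu-\mu\ln(v/\mu))/B\big).$$
This expression increases as $\mu$ moves towards $v$, so in (a) we may replace $\mu$ by $y$. Part (a) then follows from $\ln(1+x)\le x-x^2/4$ on $(-1,1]$.

A geometric variable of mean $1+\nu$ has variance $\nu(1+\nu)$ and third absolute central moment at most $7\nu(1+\nu)^2$. Put $\Lambda(\lambda)=\ln\mathbb Ee^{\lambda(\mu-S)}$ for $\lambda\ge0$. Under the measure reweighted by $e^{-\lambda S}$, the summands remain independent and geometric, and their means do not increase. Thus $\Lambda''\le\sigma^2$ and $|\Lambda'''|\le7B\sigma^2$. The first inequality and Chernoff's method give (b).

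For (c), take $\lambda=z/\sigma$ and put $\epsilon=B/\sigma$. Taylor's theorem gives $\Lambda(\lambda)=z^2/2+O(z^3\epsilon)$. It also shows that, under the reweighted measure, $Y=(\mu-S)/\sigma-z$ has mean $O(z^2\epsilon)$ and variance $1+O(z\epsilon)$.

The Berry–Esseen theorem [13] bounds the uniform distance between $\Phi$ and the distribution function of a standardised independent sum. The bound is a constant times the sum of the third absolute central moments, divided by the cube of the standard deviation. The reweighted distribution function of $Y$ is therefore within $O((1+z)^2\epsilon)$ of $\Phi$.

The function $y\mapsto e^{-zy}\mathbf 1_{y\ge0}$ has total variation at most 2. Writing $\tilde{\mathbb E}$ for the reweighted expectation, we obtain
$$\begin{aligned}\Pr(S\le\mu-z\sigma)&=e^{\Lambda(\lambda)-z^2}\,\tilde{\mathbb E}\big[e^{-zY}\mathbf 1_{Y\ge0}\big]\\&=e^{-z^2/2+O(z^3\epsilon)}\Big(e^{z^2/2}\Phi(-z)+O((1+z)^2\epsilon)\Big).\end{aligned}$$
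Since $(1+z)e^{z^2/2}\Phi(-z)$ is bounded away from zero, (c) follows. ∎

The saving in Theorem 2 comes from the next lemma. It says that Markov's inequality cannot be tight for a sum of a limited number of waiting times.

**Lemma 3.** *Let $d$ be sufficiently large, $d'\ge d$ and $t>0$. Let $S$ be a sum of at most $d'$ independent geometric variables, each of mean at most $B=2td^{-5/6}$. Then*
$$t\Pr(S>t)\le\big(1-\delta(s(d',t))+O(Zd^{-2/3})\big)\,\mathbb ES.$$

*Proof.* Write $s=s(d',t)\le d^{-1/2}$ and $\delta=\delta(s)$. By Lemma 1(a), $\delta\le Zs+d^{-2}=o(1)$. If $s\le d^{-2/3}$, Markov's inequality suffices. Assume that $s>d^{-2/3}$, so that $\delta\le2Zs$. Let $\mu$ and $\sigma^2$ be the mean and variance of $S$.

Suppose first that $\mu\ge t$. If the summands have means $\mu_i$, then by Cauchy–Schwarz
$$\sigma^2=\sum_i\mu_i^2-\mu\ge\frac{\mu^2}{d'}-\mu\ge\mu^2s^2. \tag{6}$$
Put $z=(\mu-t)/\sigma$, so that $t/\mu\le1-zs$. If $z\ge Z$, then $t/\mu\le1-\delta+d^{-2}$ and we are done.

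If $z<Z$, Lemma 2(c) gives $\Pr(S\le t)\ge(1-\epsilon)\Phi(-z)$ with $\epsilon=O(Z^3d^{-5/6}/s)=o(1)$. Hence
$$\begin{aligned}\frac t\mu\Pr(S>t)&\le(1-zs)\big(1-(1-\epsilon)\Phi(-z)\big)\\&\le1-(1-Zs-\epsilon)\big(zs+\Phi(-z)\big)\\&\le1-\delta+\delta(Zs+\epsilon).\end{aligned}$$
The last term is $O(Z^2/d+Z^4d^{-5/6})=O(d^{-2/3})$.

Suppose next that $2t/3\le\mu<t$. Multiplying each mean by $t/\mu$ gives a stochastically larger sum with mean $t$. By (6) and Lemma 2(c) with $z=0$, that sum exceeds $t$ with probability $1/2+o(1)$. So $t\Pr(S>t)\le(3/4+o(1))\mu$.

Finally, suppose that $\mu<2t/3$. Since $\sigma^2\le B\mu$, Chebyshev's inequality gives $t\Pr(S>t)\le9B\mu/t=18d^{-5/6}\mu$. ∎

## B The Learning Algorithm

A *predictor* is a function $f:X\to[0,1]$. Its loss on an example $\langle x,v\rangle$, with $v\in\{0,1\}$, is $|f(x)-v|$. Let $\mathrm{err}(f)$ be its expected loss on a fresh example.

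For $V\subseteq\mathcal H$ of positive weight, put $q_V(x)=w(\{H\in V:x\in H\})/w(V)$. Let $f_V(x)$ be the point of $[0,1]$ nearest to
$$\frac12+\frac{q_V(x)-1/2}{\ln2}.$$

The *on-line procedure* starts with $V=\mathcal H$ and reads examples in order. If $f_V$ has zero loss on an example, $V$ is left unchanged. Otherwise the procedure makes an *update*, removing from $V$ the hypotheses inconsistent with that example. Let $f_i$ be the predictor after $i$ updates, and let $I(n)$ be the number of updates caused by the first $n$ examples.

On $m$ examples, $L_w$ acts as follows.

1. Run the on-line procedure on the first $\lfloor m/2\rfloor$ examples. Set
$$K=I(\lfloor m/2\rfloor)+8,\qquad h=\lceil mK^{-2/3}\rceil,\qquad \tau=m-h,\qquad\gamma=\frac{K^{5/6}\ln K}{m}.$$
Since $K\ge8$, we have $\lfloor m/2\rfloor\le\tau<m$.
2. Continue the procedure up to example $\tau$, and form the average $\bar f=\frac1{\tau+1}\sum_{n=0}^{\tau}f_{I(n)}$.
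3. Let $\mathrm{val}(f)$ be the average loss of $f$ on the last $h$ examples. Let $f^*$ be the first minimiser of $\mathrm{val}$ among $f_0,\ldots,f_{I(\tau)}$.
4. Put $\hat f=f^*$ if $\mathrm{val}(f^*)\le\mathrm{val}(\bar f)-\gamma$, and $\hat f=\bar f$ otherwise.
5. Draw $U$ uniformly from $(0,1)$ and return $\{x:\hat f(x)>U\}$.

Averaged over $U$, the error of the output is $\mathrm{err}(\hat f)$.

## C Proof of Theorem 2

It suffices to treat $d\ge d_0$ for an absolute constant $d_0$. Smaller $d$ follow by applying the result at $d_0$ and increasing $C$. We may also assume $m\ge d/2$, since otherwise $F(d,m)=d/2>m$.

The value of $\tau$ is determined by the first $\lfloor m/2\rfloor\le\tau$ examples. We may therefore run the on-line procedure on an infinite stream and take the $h$ validation examples from a second, independent stream. This does not change the distribution of $\hat f$.

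### C.1 The Sequence of Updates

Let $J$ be the total number of updates on the infinite stream. At the update that replaces $f_i$, let $\ell_i$ be the loss and let $q_i$ be the fraction of the weight of $V$ that survives. The target always survives, so $\prod_iq_i\ge2^{-d}$. Positive loss requires $q_i<(1+\ln2)/2<2^{-1/5}$. Hence $J\le5d$.

Put $y=2q_i-1$ and $\ell'=\frac12-\frac y{2\ln2}$, so that $\ell_i=\min(\ell',1)$. Using $\ln(1+y)\le y-y^2/4$,
$$\tfrac12\log_2\frac1{q_i}\ge\ell'+\frac{\ln2}2\big(\ell'-\tfrac12\big)^2\ge\ell_i+\frac1{10}\big(\ell_i-\tfrac12\big)^2 .$$
Summing gives

$$\sum_{i<J}\ell_i\le\frac d2-\frac Q{10},\qquad\text{where }Q=\sum_{i<J}\big(\ell_i-\tfrac12\big)^2\le\frac{5d}4. \tag{7}$$

Let $e_i=\mathrm{err}(f_i)$, and let $p_i\ge e_i$ be the probability that $f_i$ has positive loss on a fresh example. Almost surely $p_J=e_J=0$. Given the earlier update examples, $\ell_i$ has mean $e_i/p_i$. Define
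$$A=\sum_{i<J}\frac{e_i}{p_i}\le5d,\qquad R=A-\sum_{i<J}\ell_i .$$
Then $R$ is a sum of at most $5d$ martingale differences. The conditional variance of $\ell_i$ is at most the conditional mean of $(\ell_i-\frac12)^2$, so

$$\mathbb ER^2\le\mathbb EQ. \tag{8}$$

Let $\mathcal C$ be the sequence of all examples that cause updates, without their arrival times. It determines $J$, $Q$, $A$, $R$ and every $e_i$ and $p_i$. For $i<J$, let $G_i$ be the number of examples read while $f_i$ is current, including the one that replaces it.

The time of the first visit of an i.i.d. sequence to a set is independent of the point visited. Moreover, the procedure ignores all examples between updates. Consequently, given $\mathcal C$, the $G_i$ are independent geometric variables with means $1/p_i$.

Set
$$t=m-\lceil m(d/16)^{-2/3}\rceil=m\big(1-O(d^{-2/3})\big),\qquad d'=\max(d,J),\qquad\delta'=\delta(s(d',t)).$$
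Lemma 1(a) gives $\delta'=O(Zd^{-1/2})$. In Subsections C.2–C.4 we prove

$$m\,\mathbb E[\mathrm{err}(\hat f)\mid\mathcal C]\le\max\{d/3,\,(1-\delta')A\}+O(r(d)). \tag{9}$$

In those subsections all probabilities are conditional on $\mathcal C$. An event holds *typically* if it fails with probability $O(d^{-2})$, uniformly in $\mathcal C$. Only a bounded number of such events are used.

### C.2 Validation

Put $b=\mathrm{err}(\bar f)$ and $\rho=\min_{i\le I(\tau)}e_i$. Then
$$\rho\le b\le\frac2m\sum_{i<J}p_iG_i .$$
The variables $p_iG_i$ are independent, with mean one and bounded fourth moments. Their sum has mean at most $5d$ and fourth central moment $O(d^2)$. Thus $\mathbb Eb^2=O(d^2/m^2)$, and typically $b\le12d/m$.

Let $W$ be the largest value of $|\sqrt{\mathrm{val}(f)}-\sqrt{\mathrm{err}(f)}|$ over $f\in\{\bar f,f_0,\ldots,f_{I(\tau)}\}$. For an average of $h$ independent $[0,1]$-valued variables of mean $u$, Hoeffding [8, Theorem 1] bounds the tail beyond a value $v$, on either side of $u$, by $e^{-h\,\mathrm{kl}(v\|u)}$. The binary relative entropy satisfies $\mathrm{kl}(v\|u)\ge(\sqrt v-\sqrt u)^2$. Conditioning on the training stream and using $K\le6d$, we get
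$$\Pr(W\ge x)\le2(5d+2)\exp\big(-m(6d)^{-2/3}x^2\big).$$
So $\mathbb EW^4=O(d^2/m^2)$, and typically $W^2=O(d^{2/3}\ln d/m)$.

We always have $\mathrm{val}(\hat f)\le\mathrm{val}(\bar f)$, and hence $\mathrm{err}(\hat f)\le(\sqrt b+2W)^2$. It follows that $\mathbb E\,\mathrm{err}(\hat f)^2=O(d^2/m^2)$. By Cauchy–Schwarz, the failure of a typical event contributes only $O(1/m)$ to $\mathbb E\,\mathrm{err}(\hat f)$.

On the typical events above, consider any of these predictors for which $\mathrm{err}$ or $\mathrm{val}$ is at most $13d/m$. It satisfies $|\mathrm{val}-\mathrm{err}|\le\alpha$, where $\alpha=O(d^{5/6}\sqrt{\ln d}/m)$. This applies to $\bar f$ and to the candidate of error $\rho$. It then applies to $f^*$, because $\mathrm{val}(f^*)\le\rho+\alpha\le13d/m$.

Let $\beta=C_1d^{5/6}\ln d/m$, with the constant $C_1$ large enough that $\beta\ge\gamma+2\alpha$ and $\beta\ge18d^{5/6}/m$. We have $\mathrm{val}(\hat f)\le\mathrm{val}(f^*)+\gamma$. Also, $K\ge d/16$ implies $\gamma\ge2\alpha$ for large $d$. Step 4 of the algorithm therefore ensures that, typically,

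$$\mathrm{err}(\hat f)\le\rho+\beta,\qquad\text{and}\qquad\mathrm{err}(\hat f)\le b\ \text{ if }K\ge d/16. \tag{10}$$

Put $u_0=d/(4m)$. Since $\beta=o(d/m)$, the first inequality proves (9) whenever $\rho\le u_0$ holds typically.

### C.3 Hitting Times

For $u>0$, let $i(u)$ be the least $i$ with $e_i\le u$, and put
$$S_u=\sum_{i<i(u)}G_i,\qquad M(u)=\mathbb ES_u .$$
Thus $S_u$ is the first time at which the current predictor has error at most $u$. In particular, $\rho>u$ exactly when $S_u>\tau$. Every summand of $S_u$ has mean less than $1/u$, and $uM(u)\le A$. The function $M$ is non-increasing and right-continuous, and it vanishes for $u\ge1$.

If $M(u_0)\le m/4$, Lemma 2(a) with $B=4m/d$ shows that typically $S_{u_0}<m/2$. Then $\rho\le u_0$, and (9) follows.

Assume from now on that $M(u_0)>m/4$. Then $i(u_0)>d/16$, and the first $\lfloor d/16\rfloor$ waiting times have total mean at most $m/4$. By the same estimate, their sum is typically less than $m/2$. Hence, typically,

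$$K\ge d/16\qquad\text{and}\qquad\tau\ge t. \tag{11}$$

Let $\eta=d^{-1/6}$, and let $u_1$ be the least $u\ge u_0$ with $M(u)\le(1-\eta)m$. Since $t\ge(1-\eta/2)m$, Lemma 2(a) gives $\Pr(S_{u_1}>t)\le e^{-\Omega(\eta^2d)}$. So typically $\rho\le u_1$. If $u_1=u_0$, we again obtain (9).

It remains to consider $u_1>u_0$. In this case $M(u)>(1-\eta)m$ for all $u<u_1$. Together with $uM(u)\le5d$, this gives $u_1\le6d/m$.

Take $u=(1-\eta)u_1$. By Lemma 2(a) with $B=8m/d$, typically $S_u\ge(1-\eta)^2m$. At least a fraction $(1-\eta)^2$ of the $\tau+1\le m$ predictors averaged in $\bar f$ then have error above $u$. Thus $b\ge(1-\eta)^3u_1\ge u_1-18\eta d/m$. We have shown that, typically,

$$\rho\le u_1\qquad\text{and}\qquad b\ge u_1-\beta. \tag{12}$$

### C.4 The Conditional Bound

Put $\theta=u_1-2\beta$, which is positive. When (10)–(12) hold,

$$\mathrm{err}(\hat f)-\min(\rho,\theta)\le\min(b-\theta,\,3\beta)\le(1-\delta')(b-\theta)+3\delta'\beta. \tag{13}$$

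To check the first inequality, suppose that $\rho\ge\theta$. The left side is then at most $b-\theta$, and also at most $\rho+\beta-\theta\le3\beta$. If instead $\rho<\theta$, it is at most $\beta$, and $\beta\le b-\theta$.

When $\tau\ge t$ we also have
$$\min(\rho,\theta)\le\int_0^\theta\mathbf 1_{S_u>t}\,du,\qquad b-\theta\le\frac1t\sum_{i<J}(e_i-\theta)_+G_i .$$
Both right sides are non-negative on every outcome. Substituting them in (13), taking expectations and adding the atypical contribution gives

$$\mathbb E\,\mathrm{err}(\hat f)\le\int_0^\theta\Pr(S_u>t)\,du+\frac{1-\delta'}t\sum_{i<J}\frac{(e_i-\theta)_+}{p_i}+3\delta'\beta+O(1/m). \tag{14}$$

For $u\ge d^{5/6}/m$, the sum $S_u$ has at most $d'$ terms, each of mean at most $md^{-5/6}\le2td^{-5/6}$. Lemma 3 yields
$$\Pr(S_u>t)\le\big(1-\delta'+O(Zd^{-2/3})\big)M(u)/t .$$
For smaller $u$, Markov's inequality yields
$$\Pr(S_u>t)\le\min(1,M(u)/t)\le(1-\delta')M(u)/t+\delta'.$$
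Since $i<i(u)$ implies $e_i>u$,
$$\int_0^\theta M(u)\,du\le\sum_{i<J}\frac{\min(e_i,\theta)}{p_i}\le5d .$$
Now $\min(e_i,\theta)+(e_i-\theta)_+=e_i$, so (14) becomes
$$\mathbb E\,\mathrm{err}(\hat f)\le\frac{(1-\delta')A}{t}+O\Big(\frac{Zd^{1/3}}m+\delta'\beta\Big).$$
Finally, $m\delta'\beta=O(r(d))$ and $mA/t=A+O(d^{1/3})$. This proves (9).

### C.5 Averaging over the Updates

By (7), $A\le d/2-Q/10+|R|$. Also $d/2-Q/10\ge3d/8$ and $\delta'=o(1)$, so $(1-\delta')(d/2-Q/10)\ge d/3$. The maximum in (9) is therefore at most
$$(1-\delta')\frac d2-\frac Q{20}+|R|.$$

By (7) and Cauchy–Schwarz,
$$J-d\le\sum_{i<J}(1-2\ell_i)\le2\sqrt{JQ},$$
so $d'-d\le2\sqrt{5dQ}$. Since $1/t-1/m=O(d^{-5/3})$, Lemma 1(b) applies and gives
$$(1-\delta')\frac d2\le F(d,m)+Zd^{1/6}\sqrt{5Q}+Zd^{1/3}.$$

Take expectations over $\mathcal C$ and put $y=\sqrt{\mathbb EQ}$. By Jensen's inequality and (8), both $\mathbb E\sqrt Q$ and $\mathbb E|R|$ are at most $y$. Hence
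$$m\,\mathbb E\,\mathrm{err}(\hat f)\le F(d,m)+\big(\sqrt5\,Zd^{1/6}+1\big)y-\frac{y^2}{20}+O(r(d)).$$
The two terms involving $y$ have sum at most $5(\sqrt5\,Zd^{1/6}+1)^2=O(d^{1/3}\ln d)$. Therefore
$$\mathbb E\,Error(H,T)=\mathbb E\,\mathrm{err}(\hat f)\le\frac{F(d,m)+O(r(d))}{m}.\qquad∎$$
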